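# An entropy condition for the Poisson structure of correlation networks and its application to screening with few samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Limit laws for correlation screening usually rest on normality, sparsity or weak dependence. We show that a lower bound on entropy can take their place. Take a fixed number $n\ge4$ of i.i.d. samples of $p\to\infty$ variables with bounded second moments and joint differential entropy at least $-o(p\log p)$. We prove that the Z-scores are then locally Poisson, with intensity given by their own kernel density estimate. This yields a Beardwood–Halton–Hammersley law for the minimal spanning tree of the correlation network. The order $p\log p$ is sharp for both statements. If the bivariate densities also lie under a fixed envelope with decay exponent $2n+1$, then the threshold computed from the kernel estimate of the local dependence measure $J$ gives an asymptotically exact familywise error rate. The proofs use a Poisson theorem for intersections of independent random sets, in which independence of the samples does the work usually done by independence of the variables.

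**Keywords:** Correlation screening, dependence measure, entropy, Poisson approximation, minimal spanning tree.

## I. INTRODUCTION

Suppose that a few samples of very many variables are available, and that two variables are linked when their absolute sample correlation exceeds a threshold. To interpret this network one must know what chance alone would produce. Sricharan, Hero and Rajaratnam [1] proposed to learn this from data. They estimate a local dependence measure $J$ by counting links at a lower threshold, and insert the estimate into a Poisson formula for the false alarm rate. They also compare it with the length of the minimal spanning tree (MST) of the Z-scores. Their applications involve data that one would expect to be neither normal nor weakly dependent.

The supporting limit laws need much more structure. Hero and Rajaratnam [2] assume bounds on conditional Z-score densities of all orders and a vanishing dependency coefficient. Wei, Rajaratnam and Hero [3] treat sparse vector-elliptical models, and Silverman and Brown [4] treat independent points. Benjamini, Schramm and Sodin [5] obtain local Poisson statistics for random projections of nearly orthogonal vectors. For growing sample size there are results for equicorrelated and Toeplitz normal populations [6], [7]. The MST law is classical for independent points [8]–[10], but its analogue for tours fails for some stationary ergodic sequences [11].

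In this paper, we obtain the local Poisson law and the MST law from a moment bound and an entropy bound. With one further assumption, which concerns only pairs of variables, we prove that the estimator of [1] calibrates screening exactly in the limit. The estimator is computed from the data being screened, and need not converge to a constant. The entropy bound can also be replaced by a much weaker form of unpredictability if low order marginal densities are bounded.

We use several known tools: martingale Poisson approximation [12], [13], the smoothing property of the Radon transform [14], and the expression of MST length through component counts [15]. The idea that pairwise information and entropy can together imitate full independence has a precedent in hashing [16].

Section II gives definitions and assumptions, and Section III states the results. Section IV proves a general Poisson theorem, which Section V applies to Z-scores. Section VI concludes.

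## II. PRELIMINARIES

Throughout, $n\ge4$ is fixed, $m=n-2$, and $p\to\infty$. The letters $c,C$ denote positive constants that do not depend on $p$.

### A. Z-score representation

Let $X=(X_1,\dots,X_p)$ be a random vector whose law may depend on $p$. The data matrix $(X_{ti})$ has $n$ independent rows distributed as $X$, and columns $\mathbf X_i$.

Since screening ignores signs, we take the Z-score $U_i$ to be the line spanned by the centered column $\mathbf X_i$. Such lines form an $m$-dimensional projective space $\mathbb S$, with angular distance $\Theta$, volume $|\mathbb S|$ and uniform probability measure $\sigma$. The sample correlations satisfy $|r_{ij}|=\cos\Theta_{ij}$, where $\Theta_{ij}=\Theta(U_i,U_j)$.

We call the last two rows the *frame*, and set
$$a_i=X_{n-1,i},\qquad b_i=X_{ni}-X_{n-1,i},\qquad V_{ti}=\frac{X_{ti}-a_i}{b_i}\quad(1\le t\le m).$$
Then $U_i=\psi(V_i)$, where $\psi(v)$ is the line spanned by the centered version of $(v,0,1)$. The map $\psi$ is a diffeomorphism from $\mathbb R^m$ onto a set of full measure. Hence there is a continuous field of invertible matrices $A(v)$ with
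$$\Theta(\psi(v+w),\psi(v+w'))=|A(v)(w-w')|\,(1+o(1))\quad\text{as }w,w'\to0,\tag{1}$$
locally uniformly in $v$. Given the frame, the $m$ coordinate sequences $(V_{ti})_{i\le p}$ are independent.

### B. Relevant definitions

Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. A cap of radius $\theta\to0$ has measure $P_0(\theta)\sim\omega_m\theta^m/|\mathbb S|$. The network at threshold $\cos\theta$ has $N(\theta)=\#\{i<j:\Theta_{ij}\le\theta\}$ edges. For a bandwidth $s$ define
$$\hat J=\hat J(s)=\frac{N(s)}{\binom p2P_0(s)},\qquad \hat f(u)=\frac{\#\{i:\Theta(U_i,u)\le s\}}{pP_0(s)}.$$
The first quantity is the estimator of [1]. The second is a probability density with respect to $\sigma$.

Let $\mathrm{MST}_p$ be the length of the MST with weights $\Theta_{ij}$. Let $\ell_p$ be this length divided by its expectation for independent normal variables.

### C. Assumptions

We always assume $\sup_{p,j}EX_j^2<\infty$. All assumptions need only hold after a deterministic affine change of each variable. The main one is the following.

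**(E)** $X$ has a density, and its differential entropy satisfies $h(X)\ge-o(p\log p)$.

If the univariate densities are uniformly bounded, (E) says that the total correlation $\sum_jh(X_j)-h(X)$ is $o(p\log p)$. For a standardized normal vector with correlation matrix $\Gamma$, it says $\log\det\Gamma\ge-o(p\log p)$. It holds for every vector observed with independent normal errors of standard deviation $p^{-o(1)}$.

The alternative assumption, for $k=1$ or $2$, is the following.

**(U$_k$)** Any $2k$ or fewer distinct variables have a joint density bounded by $C$, and
$$\frac1p\sum_jE\sup_xP\big(|X_j-x|<p^{-k/m}\,\big|\,X_1,\dots,X_{j-1}\big)\to0.$$

The displayed limit holds for every fixed stationary sequence whose conditional law given the infinite past is almost surely atomless. No mixing is involved.

For false alarms we also need a condition on pairs.

**(P)** Any two distinct variables have a joint density at most $C(1+|x|)^{-2n-1}$, $x\in\mathbb R^2$.

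Under (P) the population correlations stay away from $\pm1$. Every discovery at a threshold tending to one is therefore false.

## III. CORRELATION SCREENING

### A. The network and its spanning tree

Let $\epsilon=(|\mathbb S|/p)^{1/m}$. For $u=\psi(v)$, let $\Xi_u=\{\epsilon^{-1}A(v)(V_i-v)\}_{i\le p}$ be the magnified configuration of Z-scores near $u$.

**Theorem 1.** *Assume (E) or (U$_1$). Let $s=p^{-\gamma+o(1)}$ with $0<\gamma<1/m$.*

*(a) Let $u,u'$ be independent uniform points of $\mathbb S$, independent of the data. Along any subsequence on which $(\hat f(u),\hat f(u'))$ converges in law to some $(f_\infty,f'_\infty)$, it converges jointly with $(\Xi_u,\Xi_{u'})$. Given $(f_\infty,f'_\infty)$, the limits of $\Xi_u$ and $\Xi_{u'}$ are independent homogeneous Poisson processes with these intensities.*

*(b) If $pP_0(\theta)\to\lambda\in(0,\infty)$, the fraction of variables with at least one edge is*
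$$1-\int\hat fe^{-\lambda\hat f}\,d\sigma+o_P(1).$$

*(c) The normalized MST length satisfies*
$$\ell_p=\int\hat f^{\,1-1/m}\,d\sigma+o_P(1).$$

**Proposition 1.** *For each $\delta\in(0,1/2)$ there are populations with bounded second moments and $h(X)\ge-\delta p\log p$ for large $p$ for which Theorem 1(c) fails. There are also such populations, with pairwise independent uniform variables, for which Theorem 1(a) fails.*

### B. False alarms

**Theorem 2.** *Assume (P), and either (E) or (U$_2$). Let $s=p^{-\gamma+o(1)}$ with $0<\gamma<2/m$.*

*(a) $E\hat J\le C$ and $P(\hat J\ge c)\to1$. Any two such bandwidths give estimates whose difference tends to zero in $L^1$.*

*(b) If $\binom p2P_0(\theta)\to\lambda\in(0,\infty)$, then for every bounded continuous $\phi$ and integer $l\ge0$,*
$$E\Big[\phi(\hat J)\Big(1\{N(\theta)=l\}-e^{-\lambda\hat J}\frac{(\lambda\hat J)^l}{l!}\Big)\Big]\to0.$$

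*(c) If $\hat\theta$ solves $\binom p2P_0(\hat\theta)\hat J=\lambda$, then $N(\hat\theta)$ converges in law to a Poisson variable with mean $\lambda$. In particular, the familywise error rate tends to $1-e^{-\lambda}$.*

The next result relates the two statistics compared empirically in [1].

**Corollary 1.** *Under (P) and (E),*
$$\hat J^{-1/m}-o_P(1)\le\ell_p\le1+o_P(1).$$

## IV. A POISSON THEOREM FOR INDEPENDENT ROWS

### A. Intuition

Given the frame, a Z-score lies in a small box when $m$ rare events occur, one in each of $m$ independent rows. We reveal row $m$ one variable at a time. The count is Poisson if the conditional probabilities of its increments are small and their sum is essentially known in advance.

To compute that sum, we first replace the indicators of row $m$ by their predictions. These are small weights, so a second moment bound allows us to smooth the other rows. The smoothed rows are small weights in turn, which allows us to restore row $m$ and smooth it as well. What remains is the count at a coarser scale. The argument needs $m\ge2$.

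### B. Statement

In this section $\epsilon\to0$ is arbitrary, and $K\to\infty$ with $K=\epsilon^{-o(1)}$. Write $x\lesssim y$ if $x\le K^Cy$ for some $C$ and all large $p$. Call $x$ *negligible* if $K^Cx\to0$ for every $C$. Positive powers of $\epsilon$ are negligible.

Let $\mathcal B,\mathcal R_1,\dots,\mathcal R_m$ be independent $\sigma$-fields, and write $E_{\mathcal B}$ for expectation given $\mathcal B$. Fix a filtration
$$\mathcal B\subset\mathcal F_0\subset\dots\subset\mathcal F_p\subset\mathcal B\vee\mathcal R_m,$$
and put $\mathcal G_j=\mathcal F_j\vee\mathcal R_1\vee\dots\vee\mathcal R_{m-1}$. Let $\mathcal A$ be a set of $M\asymp\epsilon^{-m}$ indices, divided into blocks $\mathcal A_1,\dots,\mathcal A_p$ of size $\lesssim\epsilon^{1-m}$.

A *system* consists of $\mathcal B\vee\mathcal R_t$-measurable variables
$$I_{t\alpha}\in\{0,1\},\qquad g_{t\alpha}=g_{t\alpha}(s)\in\{0,c_t/s\},$$
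for $t\le m$, $\alpha\in\mathcal A$ and $s\in[\epsilon,1]$, where the $c_t$ are constants. Put
$$\xi_{t\alpha}=I_{t\alpha}/\epsilon,\qquad D_{t\alpha\beta}=E_{\mathcal B}[(\xi_{t\alpha}-g_{t\alpha})(\xi_{t\beta}-g_{t\beta})].$$
We require the following, uniformly in all indices and in $s$.

- **(A1)** For $x,x'\in\{\xi_t,g_t\}$ and $\alpha\ne\beta$, we have $E_{\mathcal B}x_\alpha\lesssim1$ and $E_{\mathcal B}[x_\alpha x'_\beta]\lesssim1$.
- **(A2)** $M^{-2}\sum_{\alpha\ne\beta}ED_{t\alpha\beta}^2\lesssim s$.
- **(A3)** For $\alpha\in\mathcal A_j$, the variable $I_{m\alpha}$ is $\mathcal F_j$-measurable. With $\pi_\alpha=E[I_{m\alpha}\mid\mathcal F_{j-1}]$, the quantity $\nu=\epsilon^{m-1}\sum_\alpha E\pi_\alpha^2$ is negligible.

Call $\alpha$ a *hit* if $I_{t\alpha}=1$ for all $t$. Define the number of hits, its compensator and its coarse version by
$$N=\sum_\alpha\prod_{t\le m}I_{t\alpha},\qquad\Lambda=\sum_\alpha\pi_\alpha\prod_{t<m}I_{t\alpha},\qquad T(s)=\epsilon^m\sum_\alpha\prod_{t\le m}g_{t\alpha}.$$

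**Theorem 3.** *Let $s=\epsilon^{\gamma+o(1)}$ with $0<\gamma<1$.*

*(i) For every system, $\Lambda-T(s)\to0$ in $L^2$.*

*(ii) Take a fixed number of systems, indexed by $d$, with $EN^d\le C$. Let $n_j$ be their total number of hits in block $j$, and suppose $\sum_jE[n_j(n_j-1)]\to0$. Let $Y$ be a $\mathcal G_0$-measurable vector of fixed dimension. If $(Y,(T^d(s))_d)$ converges in law along a subsequence, then it converges jointly with $(N^d)_d$. Conditionally on the first limit, the limiting counts are independent Poisson variables whose means are the limits of the $T^d(s)$.*

### C. Variance

We prove (i). Put $\zeta_\alpha=\pi_\alpha/\epsilon$ and $\langle x\rangle=\epsilon^m\sum_\alpha x_\alpha$. With products taken coordinatewise,
$$\Lambda=\langle\xi_1\cdots\xi_{m-1}\zeta\rangle,\qquad T(s)=\langle g_1\cdots g_m\rangle.$$

Let $\Sigma=E_{\mathcal B}[\xi_m\xi_m^T]$ and $\Sigma'=E_{\mathcal B}[\zeta\zeta^T]$, and let $\Sigma_0$ be the block diagonal part of $\Sigma$. The blocks of $\xi_m-\zeta$ are martingale differences. Their second moment matrix is therefore block diagonal and at most $\Sigma_0$ in the positive semidefinite order. Hence $0\preceq\Sigma'\preceq2\Sigma+2\Sigma_0$, and in Frobenius norm
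$$\|\Sigma'\|_F\le4\|\Sigma\|_F\lesssim(M^2+M\epsilon^{-2})^{1/2}\lesssim M.\tag{2}$$
The last step uses $m\ge2$.

For $t<m$ let
$$\Delta_t=\langle g_1\cdots g_{t-1}(\xi_t-g_t)\xi_{t+1}\cdots\xi_{m-1}\zeta\rangle.$$
Each term in the expansion of $E_{\mathcal B}\Delta_t^2$ factors over the rows. In a diagonal term, each of the first $m-1$ rows contributes $\lesssim1/\epsilon$. These terms have total expectation $\lesssim\nu$. The remaining terms have total
$$\lesssim\epsilon^{2m}\sum_{\alpha\ne\beta}|D_{t\alpha\beta}|\,\Sigma'_{\alpha\beta}.$$
By Cauchy–Schwarz, (A2) and (2), we obtain $E\Delta_t^2\lesssim\nu+\sqrt s$.

Put $y=g_1\cdots g_{m-1}$, which is $\mathcal G_0$-measurable. Then
$$\Lambda-T(s)=\sum_{t<m}\Delta_t+\langle y(\zeta-\xi_m)\rangle+\langle y(\xi_m-g_m)\rangle.$$
The second term is a sum of martingale differences. By (A1) and the bound on block sizes, its second moment is at most
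$$\epsilon^{2m}\sum_jE\Big(\sum_{\alpha\in\mathcal A_j}y_\alpha\xi_{m\alpha}\Big)^2\lesssim\epsilon^{2m}\big(Ms^{1-m}\epsilon^{-1}+M\epsilon^{1-m}\big)\lesssim(\epsilon/s)^{m-1}+\epsilon.$$
By (A1) and (A2), the third term has second moment $\lesssim(\epsilon/s)^{m-1}+\sqrt s$. Altogether
$$E(\Lambda-T(s))^2\lesssim\nu+\sqrt s+\epsilon/s,$$
which proves (i).

We also need a bound on the increments of $\Lambda$. Let $\lambda_j$ be the contribution of block $j$. Using (A1), the block sizes and $2\pi_\alpha\pi_\beta\le\pi_\alpha^2+\pi_\beta^2$, we get
$$\sum_jE\lambda_j^2\lesssim\big(\epsilon^{m-1}+\epsilon^{2m-2}\epsilon^{1-m}\big)\sum_\alpha E\pi_\alpha^2\lesssim\nu.\tag{3}$$

### D. Asymptotic distribution

We prove (ii) in two steps.

*1) Revealing the intensity.* Put $s'=\epsilon^{1/(4m)}$ and $L=\lceil\epsilon^{-1/2}\rceil$. Draw independent uniform indices $\alpha_1,\dots,\alpha_L$, independently of everything else, and add them to $\mathcal B$. For each system let
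$$\tilde T=\frac{M\epsilon^m}{L}\sum_{l\le L}\prod_tg_{t\alpha_l}(s').$$
By (A1), $E(\tilde T-T(s'))^2\lesssim1/(Ls'^m)$, which is negligible.

Let $W$ list the values $g^d_{m\alpha_l}(s')$ for all $d$ and $l$. Its entropy is at most $CL$. Add $W$ to every $\mathcal F_j$, so that every $\tilde T^d$ becomes $\mathcal G_0$-measurable. We check that (A3) still holds for the new predictions $\pi'_\alpha$.

Consider the conditional law of all the row-$m$ indicators in block $j$, given the old $\mathcal F_{j-1}$, with and without $W$. Let $\mathcal H_j\le2$ be the squared Hellinger distance between these two laws. It is at most their relative entropy, so the chain rule gives $\sum_jE\mathcal H_j\le CL$. The triangle inequality for square roots of densities gives $\pi'_\alpha\le2\pi_\alpha+2\mathcal H_j$ for $\alpha\in\mathcal A_j$. Therefore
$$E\pi_\alpha'^2=E[I_{m\alpha}\pi'_\alpha]\le2E\pi_\alpha^2+2E[I_{m\alpha}\mathcal H_j].$$
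Let $S_j=\sum_{\alpha\in\mathcal A_j}I_{m\alpha}$. By (A1),
$$\sum_jES_j^2\lesssim M\epsilon+M\epsilon^{3-m}\lesssim\epsilon^{3-2m}.$$
Cauchy–Schwarz now bounds the new value of $\nu$ by
$$2\nu+2\epsilon^{m-1}\sum_jE[S_j\mathcal H_j]\lesssim\nu+(L\epsilon)^{1/2},$$
which is negligible.

From now on we use the enlarged filtration. Part (i) and (3) apply to it. In particular $\Lambda^d$, $T^d(s)$ and $\tilde T^d$ differ by $o_P(1)$.

*2) Laplace transforms.* Fix numbers $z_d\ge0$. Let $n_j^d$ count the hits of system $d$ in block $j$, and put
$$e_j=E\big[e^{-\sum_dz_dn_j^d}\,\big|\,\mathcal G_{j-1}\big],\qquad\Psi=\exp\Big(-\sum_d(1-e^{-z_d})\tilde T^d\Big).$$
Since $E[n_j^d\mid\mathcal G_{j-1}]=\lambda_j^d$, we have $0\le1-e_j\le\sum_d\lambda_j^d$ and
$$\Big|1-e_j-\sum_d(1-e^{-z_d})\lambda_j^d\Big|\le E[n_j(n_j-1)\mid\mathcal G_{j-1}].$$
With (3), these bounds give $\Psi^{-1}\prod_je_j\to1$ in probability.

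Let $\tau$ be the last $j\in\{0,\dots,p\}$ with $\prod_{l\le j}e_l\ge\Psi/2$. It is a stopping time, because these products are predictable and decreasing. The variable
$$Z=\Psi\prod_{j\le\tau}e_j^{-1}e^{-\sum_dz_dn_j^d}$$
is the terminal value of a martingale bounded by $2$, so $E[Z\mid\mathcal G_0]=\Psi$. Also $Z-e^{-\sum_dz_dN^d}\to0$ in probability, and hence in $L^1$. For bounded continuous $\phi$ it follows that
$$E\big[\phi(Y,\tilde T)\big(e^{-\sum_dz_dN^d}-\Psi\big)\big]\to0.$$
The counts are tight, and this relation identifies every joint limit. ∎

## V. APPLICATION TO Z-SCORES

Take $k=1$ for Theorem 1 and $k=2$ for Theorem 2. In both cases $\epsilon\asymp p^{-k/m}$.

### A. Two lemmas

**Lemma 1.** *Under (E) or (U$_k$), there are $K\to\infty$ with $K=p^{o(1)}$, and indicators $G_j$ determined by $X_1,\dots,X_j$, with the following properties.*

1. *$p^{-1}\sum_jP(G_j=0)\to0$.*
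2. *The law of any $2k$ or fewer distinct variables, restricted to the event that their indicators equal one, has density at most $K$.*
3. *With $Q_j=\sup_xP(G_j=1,\ |X_j-x|<p^{-k/m}\mid X_1,\dots,X_{j-1})$, the average $p^{-1}\sum_jEQ_j$ is negligible.*

*Proof.* Under (U$_k$), take $G_j=1$ and let $K$ grow slowly enough.

Under (E), let $f_j$ be the conditional density of $X_j$ given its predecessors, evaluated at $X$. Then $\sum_jE\log f_j=-h(X)$. If $\varphi$ is the standard normal density, then
$$\log^+(1/f_j)\le\varphi(X_j)/f_j-\log\varphi(X_j).$$
The right side has mean at most $C$. Thus $p^{-1}\sum_jE\log^+f_j=o(\log p)$.

By Markov's inequality there is $K\to\infty$ with $K=p^{o(1)}$ such that $G_j=1\{f_j\le K^{1/4}\}$ satisfies property 1. Given the past, the law of $X_j$ restricted to $\{G_j=1\}$ has density at most $K^{1/4}$. This gives property 3, and successive conditioning gives property 2. ∎

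Let $G_{ti}$ be the indicator $G_i$ computed from row $t$, and put
$$\chi_i=G_{n-1,i}G_{ni}\,1\{|a_i|\le K^2,\ K^{-2}\le|b_i|\le K^2\}.$$
Call column $i$ *good* if $\chi_i\prod_{t\le m}G_{ti}=1$, and *bad* otherwise. By Lemma 1 and the moment bound, the expected number of bad columns is $o(p)$.

The next lemma is the standard half-derivative gain of the Radon transform [14]. It is the reason that no density has to be smooth.

**Lemma 2.** *Let $F\in L^2(\mathbb R^2)$ have compact support, and let $R(a,b)=\int F(v,a+bv)\,dv$. Suppose $q$ is supported in $[-Cs,Cs]$, with $\int q=0$ and $\int|q|\le C$. Then*
$$\int_{|b|\le B}\int\Big|\int q(w)R(a+bw,b)\,dw\Big|^2da\,db\le C'Bs\|F\|_2^2.$$

*Proof.* The Fourier transform of $R$ in $a$ is $\widehat F(-b\omega,\omega)$. Integration against $q$ multiplies it by a factor of modulus at most $C'\min(1,|b\omega|s)$. By Plancherel's theorem the left side is at most
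$$C'Bs\iint|\omega|\,|\widehat F(-b\omega,\omega)|^2\,db\,d\omega.$$
Substituting $\omega'=-b\omega$ completes the proof. ∎

### B. Window systems and pair systems

Let $\mathcal B$ be generated by the frame, $\mathcal R_t$ by row $t$, and $\mathcal F_j$ by $\mathcal B$ and $X_{m1},\dots,X_{mj}$. A box $B=\prod_tB_t$ is a fixed product of bounded intervals of positive length.

*1) Window systems ($k=1$).* Fix $H$, and let $v,v'$ be independent and uniform on $[-H,H]^m$, independently of the data. Add $v_t,v'_t$ to $\mathcal R_t$, and add $v_m,v'_m$ to every $\mathcal F_j$. The blocks are $\mathcal A_j=\{j\}$. For boxes $B,B'$ put
$$I_{tj}=\chi_jG_{tj}1\{V_{tj}-v_t\in\epsilon B_t\},\qquad g_{tj}=\frac{|B_t|}{s|B'_t|}\chi_jG_{tj}1\{V_{tj}-v_t\in sB'_t\}.$$
We may use $v'$ in place of $v$.

*2) Pair systems ($k=2$).* The blocks are $\mathcal A_j=\{(i,j):i<j\}$. Their size is at most $p\le C\epsilon^{1-m}$. For boxes $\Omega,B$ put
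$$I_{t,ij}=\chi_i\chi_jG_{ti}G_{tj}1\{V_{ti}\in\Omega_t,\ V_{tj}-V_{ti}\in\epsilon B_t\}.$$
Let $g_{t,ij}$ be $1/s$ times the same indicator with $s$ in place of $\epsilon$.

**Lemma 3.** *Both constructions satisfy (A1)–(A3).*

*Proof.* Condition on the frame. On the event that the relevant $\chi$'s and $G$'s equal one, any $2k$ or fewer of the $V_{ti}$ in a row have density $\lesssim1$. This gives (A1), also for two pairs that share a variable.

For (A2), pairs that share a variable form a fraction $O(1/p)=O(s)$ of all terms, so by (A1) they may be ignored. Consider then two distinct window indices $j,i$, or two disjoint pairs $(i,j),(i',j')$. Put
$$q(w)=\frac1\epsilon1_{B_t}(w/\epsilon)-\frac{|B_t|}{s|B'_t|}1_{B'_t}(w/s),$$
with $B'=B$ for pair systems. This function meets the conditions of Lemma 2.

Fix the frame coordinates of the variables involved, except $(a_j,b_j)$. When all their $\chi$'s equal one, a change of variables gives
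$$D_{t\alpha\beta}=|b_j|\int q(w)R(a_j+b_jw,b_j)\,dw.$$
Here $R$ is built from the following function $F$, in which $f_*$ denotes the restricted density of Lemma 1. For window systems,
$$F(v,y)=\frac{1_{[-H,H]}(v)}{2H}\,|b_i|\int f_*\big(a_i+b_i(v+w),y\big)\,q(w)\,dw.$$
For pair systems,
$$F(v,y)=1_{\Omega_t}(v)\,|b_ib_{i'}b_{j'}|\int_{\Omega_t}\!\int f_*\big(a_i+b_iv,\ y,\ a_{i'}+b_{i'}x,\ a_{j'}+b_{j'}(x+w)\big)\,q(w)\,dw\,dx.$$

In both cases $|F|\lesssim1$, and $F$ does not depend on $(a_j,b_j)$. Only values $|y|\le CK^2$ enter, so we may cut $F$ off there and have $\|F\|_2\lesssim1$. On the event that the $\chi$'s equal one, the frame coordinates have density at most $K^2$ and each lies in $[-K^2,K^2]$. Lemma 2 therefore gives $ED_{t\alpha\beta}^2\lesssim s$.

For (A3), let $\alpha\in\mathcal A_j$. Given $\mathcal F_{j-1}$, the event $I_{m\alpha}=1$ requires $G_{mj}=1$ and confines $X_{mj}$ to an interval of length $\lesssim\epsilon$. Thus $\pi_\alpha\lesssim Q_j$, with $Q_j$ computed from row $m$.

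Given instead all the data in row $m$, the same event has probability $\lesssim\epsilon$. Indeed, it confines $v_m$ (for windows), or $a_j$ given $a_i,b_i,b_j$ (for pairs), to an interval of length $\lesssim\epsilon$. Hence
$$E\pi_\alpha^2=E[I_{m\alpha}\pi_\alpha]\lesssim\epsilon\,EQ_j,$$
and $\nu\lesssim p^{-1}\sum_jEQ_j$ is negligible. ∎

### C. Proof of Theorem 1

*1) Local limit.* Averaging over $v$ shows that a given column lies in $v+xB$ with conditional probability at most $Cx^m|B|$, whatever the data. So the window counts have bounded means. For the same reason, restoring the bad columns changes $N$ and $T(s)$ by $o(1)$ in $L^1$.

Since $\Lambda$ does not depend on $B'$, Theorem 3(i) shows that the quantities
$$\hat g_{B'}=\frac{\epsilon^m}{s^m|B'|}\#\{i:V_i\in v+sB'\}$$
for different boxes $B'$ differ by $o_P(1)$.

In the coordinates $(V-v)/s$, the cap of radius $s$ about $\psi(v)$ approaches an ellipsoid of volume $\omega_m/|\det A(v)|$, by (1). It can be sandwiched, uniformly in $v$, between unions of cubes from a fixed finite grid whose volumes are as close to this value as we wish. Since $pP_0(s)\sim\omega_m(s/\epsilon)^m$, we conclude that
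$$T(s)=|B|\,|\det A(v)|\,\hat f(\psi(v))+o_P(1).$$

Now take finitely many disjoint boxes at $v$ and finitely many at $v'$. A column can give two hits only by lying in both windows. The expected number of such columns is $O(p\epsilon^{2m})=o(1)$. Theorem 3(ii) thus applies with $Y=(v,v')$.

Joint convergence of counts on disjoint boxes implies convergence of the point processes [17, Ch. 4]. Applying $A(v)$ turns the intensity into $\hat f(\psi(v))$. Finally, reweight $(v,v')$ by the continuous density of $\sigma\otimes\sigma$ in the chart and let $H\to\infty$. This proves (a).

*2) Components.* Fix $\rho>0$ and $l\ge1$. Let $\mathcal C_l(\rho)$ count the components with $l$ vertices in the network with edges $\Theta_{ij}\le\rho\epsilon$. Let $\Phi(u)$ be the number of their vertices within angle $\epsilon$ of $u$, divided by $l\omega_m$. Distinct components are more than $\rho\epsilon$ apart, so $\Phi$ is bounded. Also
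$$\int\Phi\,d\sigma=(1+o(1))\,\mathcal C_l(\rho)/p.$$

Let $\kappa_l(x,\rho)$ be the mean of the Euclidean version of $\Phi$ for a Poisson process of intensity $x$. This is the mean number of $l$-vertex components per unit volume. It is bounded and continuous in $x$.

The functional $\Phi$ depends only on a bounded part of $\Xi_u$. A Poisson configuration almost surely has no point on the unit sphere and no pair at distance exactly $\rho$. So (a), (1) and the continuous mapping theorem give
$$E\Big(\int[\Phi-\kappa_l(\hat f,\rho)]\,d\sigma\Big)^2=E\big[(\Phi(u)-\kappa_l(\hat f(u),\rho))(\Phi(u')-\kappa_l(\hat f(u'),\rho))\big]\to0.$$
Since $\kappa_1(x,\rho)=xe^{-\omega_m\rho^mx}$ and $\mathcal C_1$ is monotone in $\rho$, part (b) follows.

*3) Tree length.* Put $\mathcal C=\sum_l\mathcal C_l$ and $\kappa=\sum_l\kappa_l$. The terms beyond $l$ sum to at most $p/l$ and $x/l$ respectively. Hence, for each $\rho$,
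$$\mathcal C(\rho)/p-\int\kappa(\hat f,\rho)\,d\sigma\to0\quad\text{in }L^1.$$
Kruskal's algorithm gives $\mathrm{MST}_p=\epsilon\int_0^\infty(\mathcal C(\rho)-1)\,d\rho$. By packing, both $(\mathcal C(\rho)-1)/p$ and $\int\kappa(\hat f,\rho)\,d\sigma$ are at most $\min(1,C\rho^{-m})$. This bound is integrable because $m\ge2$.

Scaling gives $\kappa(x,\rho)=x\,\kappa(1,x^{1/m}\rho)$. With $\beta_m=\int_0^\infty\kappa(1,\rho)\,d\rho\in(0,\infty)$, dominated convergence yields
$$\frac{\mathrm{MST}_p}{p\epsilon}-\beta_m\int\hat f^{\,1-1/m}d\sigma\to0\quad\text{in }L^1.$$
For independent normal variables the Z-scores are independent and uniform, so the integral tends to one. This proves (c). ∎

### D. Proof of Theorem 2

*1) First moments.* By (P), the joint density of two columns is at most $C(1+|z|)^{-2n-1}$, $z\in\mathbb R^{2n}$. This bound is integrable and invariant under separate rotations of the columns. Hence there is a fixed finite, absolutely continuous measure $\mu$ on $\mathbb R^n$ with
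$$\operatorname{Law}(\mathbf X_i,U_j)\le\mu\otimes\sigma,\qquad\operatorname{Law}(U_i,U_j)\le C\,\sigma\otimes\sigma.\tag{4}$$
In particular $E\hat J\le C$.

We claim that for any sequence $x\to0$, pairs containing a bad column contribute $o(p^2x^m)$ to $EN(x)$. Let $\mathcal K_H$ be the set of columns with $|a|,|b|,1/|b|,|V|\le H$. By (4), pairs with a column outside $\mathcal K_H$ contribute at most $Cp^2x^m\mu(\mathcal K_H^c)$. For large $p$, a column in $\mathcal K_H$ is bad only if some $G_{ti}=0$.

The probability $P(\Theta_{ij}\le x,\ G_{ti}=0)$ does not depend on $t$, so take $t=m$ and condition on row $m$. The other entries of the two columns have bounded joint density. If both columns lie in $\mathcal K_H$ and $\Theta_{ij}\le x$, then $|V_i-V_j|\le C_Hx$. Given column $i$ and $b_j$, this confines $a_j$, and then each $X_{tj}$ with $t<m$, to an interval of length $C_Hx$. Thus
$$P(\Theta_{ij}\le x,\ G_{ti}=0)\le Cx^m\mu(\mathcal K_H^c)+C_Hx^mP(G_i=0).$$
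Summing, using Lemma 1 and letting $H\to\infty$ proves the claim.

*2) Approximation by boxes.* Fix $\delta>0$. For large $H$, approximate the set
$$\{(v,z):v\in[-H,H]^m,\ |A(v)z|\le1\}$$
in volume by finitely many disjoint boxes $\Omega^d\times B^d$. Let $N^d(x)$ count the pairs $i<j$ of good columns with $V_i\in\Omega^d$ and $V_j-V_i\in xB^d$. By (1), (4) and the claim, these choices can be made so that
$$\limsup_p\frac{E\,|N(x)-\sum_dN^d(x)|}{p^2x^m}\le\delta\quad\text{for every sequence }x\to0.\tag{5}$$

Take $\epsilon=\theta$, with $\theta$ as in (b). The corresponding pair systems have counts $N^d(\theta)$, with bounded means by (4). Their coarse versions are $T^d(s)=(\theta/s)^mN^d(s)$. Two hits in one block must come from distinct pairs sharing a variable. By Lemma 1,
$$\sum_jE[n_j(n_j-1)]\lesssim p^3\epsilon^{2m}\lesssim1/p.$$
Theorem 3 therefore applies. Moreover, $(\theta/s)^mN(s)=(\lambda+o(1))\hat J$. We use (5) at $x=\theta$ and $x=s$, and let $\delta\to0$. Theorem 3(ii) then gives (b), and Theorem 3(i) gives the equivalence of bandwidths in (a).

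*3) The estimated threshold.* For the lower bound in (a) we may now assume $ps^m\to\infty$. Partition $\mathbb S$ into at most $Cs^{-m}$ sets of diameter at most $s$. Cauchy–Schwarz gives $N(s)\ge cp^2s^m$, which completes (a). In particular $\hat\theta$ exists with probability tending to one.

Pass to a subsequence on which $\hat J$ converges in law. Divide $(0,\infty)$ into intervals $[x_i,x_{i+1})$ with $x_{i+1}/x_i\le1+\delta$, whose endpoints are not atoms of the limit. When $\hat J\in[x_i,x_{i+1})$, the count $N(\hat\theta)$ lies between the counts at the two deterministic angles with $\binom p2P_0$ equal to $\lambda/x_{i+1}$ and $\lambda/x_i$.

By (b) and tightness, every limit point of $P(N(\hat\theta)\le l)$ lies between the corresponding Poisson probabilities with means $\lambda(1+\delta)$ and $\lambda/(1+\delta)$. Letting $\delta\to0$ proves (c). ∎

*Remark.* True signals may be present. Suppose that $o(ps^m)$ arbitrary further variables with continuous laws are appended. They change $\hat J$ by $o_P(1)$. By (4), the new pairs that obey the bound in (P) produce no discovery with probability tending to one. Part (c) thus remains true for the discoveries among all pairs obeying that bound.

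### E. Proof of Corollary 1

By Theorem 2(a) we may take $s$ as in Theorem 1. Let $w(x)$ be the measure of the intersection of two caps of radius $s$ whose centers are at distance $x$. This function decreases from $P_0(s)$ to $0$ on $[0,2s]$. Expanding the square gives
$$\int\hat f^{\,2}d\sigma=\frac1{pP_0(s)}+\Big(1-\frac1p\Big)\int_0^{2s}\hat J(x)\,\frac{P_0(x)\,(-dw(x))}{P_0(s)^2}.$$
The measure on the right has total mass one, and mass at most $C\delta^m$ on $[0,\delta s]$. Theorem 2(a) and (4) therefore give $\int\hat f^{\,2}d\sigma=\hat J+o_P(1)$. The inequalities of Hölder and Jensen give
$$\Big(\int\hat f^{\,2}d\sigma\Big)^{-1/m}\le\int\hat f^{\,1-1/m}d\sigma\le1.$$
Now apply Theorem 1(c). ∎

### F. Proof of Proposition 1

Let $p_1=\lfloor\delta p\rfloor$ and $\eta=\epsilon/\log p$, with $\epsilon$ as in Theorem 1. In both examples below, $h(X)\ge p_1\log\eta-Cp\ge-\delta p\log p$ for large $p$.

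*1) Near duplicates.* Take $p-p_1$ independent standard normal variables. Add copies of $p_1$ of them, with independent normal errors of standard deviation $\eta$. The Z-scores are uniform and are dependent only within these pairs, so $\int\hat f^{\,1-1/m}d\sigma\to1$ in probability. Attaching each copy to its original costs $O(p\eta)=o(p\epsilon)$ in total expectation. Hence $\ell_p\le(1-\delta)^{1-1/m}+o_P(1)$, and Theorem 1(c) fails.

*2) Pairwise independent variables.* For $j\le p_1$, let $X_j$ be the fractional part of $j\alpha+\beta+\eta e_j$, where $\alpha,\beta$ and the $e_j$ are independent and uniform on $[0,1]$. Let the other variables be independent and uniform. All the variables are then pairwise independent.

Choose a small closed cube $D$ such that $2D-D$ lies in $(0,1)^n$ and avoids the hyperplane $x_n=x_{n-1}$. Select the indices $j\in(p_1/3,2p_1/3)$ with $\mathbf X_j\in D$. By Chebyshev's inequality there are at least $c_1p$ of them with probability tending to one, for some $c_1>0$.

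Partition a region containing all possible values of their $V_j$ into at most $c_1p/2$ cubes of side $C\epsilon$. At least $c_1p/2$ selected points then share their cube with another. By pairwise independence, the sum of the squared cube counts has mean $O(p)$. Markov's inequality and Cauchy–Schwarz show that, with probability at least $1/2$, at least $cp$ cubes contain two selected points.

For two such points $i,j$ we have $\mathbf X_{2j-i}=2\mathbf X_j-\mathbf X_i+O(\eta)$, and so
$$V_{2j-i}=V_j+\frac{b_i}{2b_j-b_i}(V_j-V_i)+o(\epsilon).$$
The coefficient of $V_j-V_i$ is bounded, and the window falls in such a cube with probability bounded below. Every limit of $\Xi_u$ therefore has three collinear points or a multiple point with positive probability. No mixture of homogeneous Poisson processes in dimension $m\ge2$ has this property. ∎

## VI. CONCLUSION

For a fixed number $n\ge4$ of independent samples, bounded second moments and an entropy deficit of $o(p\log p)$ force the correlation network to look locally like a Poisson geometric graph. Dependence then affects the fraction of discovered variables and the MST length only through the density of the Z-scores, which can be estimated from the data. Under the additional pairwise bound (P), the estimator of [1] gives an asymptotically exact false alarm rate.

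We have not treated $n=3$ or growing $n$, and we give no finite sample error bounds. We have shown the entropy order to be sharp for Theorem 1, but not for Theorem 2.
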